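# Nonconvergence of Diagonal and Rotated Envelope Search with Globally Optimal Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the curvature assumption in the convergence theory of Quadratic Upper–Lower Envelope Search (QULES) cannot be replaced by global optimality in the envelope subproblem. For every dimension $n\ge2$, every sample capacity $m\ge2n+1$ and all admissible parameters, we construct a smooth strongly convex function on which diagonal QULES and its rotated variant QULES-R can remain forever at a nonstationary point. The run starts from the standard stencil, takes the shortest globally optimal step, and makes particular permitted choices in sample repair and removal. A second strongly convex example makes *every* run with globally optimal envelopes from a given stencil fail. It needs $n=2$, at least five retained samples, a contraction factor $\theta_2<1/2$ and a geometry threshold of at most $\frac45\theta_2^{m-1}$. For scalar envelopes with $n\ge5$, positive coordinate repairs and clustered initial samples, globally optimal steps can stagnate arbitrarily long on one fixed smooth function. Conversely, for Lipschitz gradients, the curvature assumption holds automatically if the scalar subproblem is solved globally with a cap on its *lower* curvature.

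## 1 Introduction

A derivative-free method has to distinguish slope from curvature using function values alone. Convergence theories for such methods therefore combine a condition on the positions of the samples with a bound on the curvature of the model [1]. Examples of failure show which of these conditions the method needs and which serve only its analysis.

For direct search, such examples are well established. McKinnon [2] made the Nelder–Mead method converge to a nonstationary point of a strictly convex function. Audet [3] showed that the convergence results for pattern search are tight, and Huang and Zhang [4] recently developed a nonconvergence theory for probabilistic direct search.

For model-based methods, the closest examples are those of Scheinberg and Toint [5], in which interpolation methods fail when geometry steps are omitted. With exact gradients, trust-region methods tolerate some growth of the model Hessian [6, 7]. Those results rely on a Cauchy decrease condition, which envelope search does not impose.

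Demirci, Sabug, Fasel and Kerrigan [8] introduced QULES, which encloses the sampled values between two concentric quadratics, reduces the gap between their curvatures, and evaluates the objective at their center. They prove stationarity and evaluation bounds of $\mathcal O(n^2\varepsilon^{-2})$ for QULES and $\mathcal O(n^3\varepsilon^{-2})$ for QULES-R. These results assume that the upper curvature is bounded whenever the radius shrinks. The authors observe that their algorithm does not enforce this bound and that adding it as a constraint can destroy feasibility.

Some requirement on the inner solver is clearly needed, since a solver that always returns a zero step shrinks the radius geometrically. The proofs of those theorems, however, never use the minimization of the gap. It is natural to hope that solving the subproblem well would make the assumption unnecessary.

We show that even global minimization does not, although the geometry condition holds at every solve. If a coordinate is represented by a single nonzero displacement, diagonal envelopes can record its slope as curvature at no cost in the gap. In our diagonal examples, the algorithm's own trial points push that displacement out of the sample set before a second one arrives. To our knowledge, these are the first counterexamples for envelope search.

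**Contributions.** We prove the following results.

- For all admissible parameters, $n\ge2$ and capacity $m\ge2n+1$, diagonal QULES and QULES-R have a failing run with globally optimal envelopes. Up to scaling, the objective is an arbitrarily small smooth perturbation of $\|x\|^2$ (Theorem 1).
- For $n=2$ and an explicit parameter range, every such run from a given stencil fails on a second function, whichever minimizers and repair signs are chosen (Theorem 2).
- For scalar envelopes with $n\ge5$ and positive coordinate repairs, global optimality gives no evaluation bound that is uniform over initial sample sets (Theorem 3).
- For $L$-Lipschitz gradients, globally optimal scalar envelopes satisfy $\beta_k\le\max\{\frac32\beta_{\min},3L,14\alpha_k\}$ whenever the radius shrinks, where $\alpha_k$ and $\beta_k$ are the lower and upper curvatures and $\beta_{\min}$ is the curvature floor. Capping $\alpha_k$ preserves feasibility and removes the assumption (Theorem 4 and Corollary 2).

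## 2 Problem setting and notation

The task is to minimize $f:\mathbb R^n\to\mathbb R$ from exact function values. At iteration $k$, the incumbent $x_k$ is a best point of a finite sample set $X_k$, and $\Delta_k$ is the radius. A *displacement* is a vector $s\in X_k-x_k$, and we write
$$\delta(s):=f(x_k+s)-f(x_k)\ge0 .$$
The trial point is $x_k+y_k$, and $y_k$ is the *step*.

Vector norms are Euclidean, matrix norms are spectral, and $e_1,\dots,e_n$ are the coordinate vectors. The *stencil* centered at $x$ is $\{x,\ x\pm\Delta_0e_1,\dots,x\pm\Delta_0e_n\}$, the initial sample set used in [8].

## 3 Envelope search algorithm

Let $A$ and $B$ be the Hessians of the lower and upper envelopes, and put $\Gamma=B-A$. Both envelopes are centered at $x_k+y$, and the upper one passes through $(x_k,f(x_k))$. Define the residual
$$R(s):=s^\top Bs-2y^\top Bs-2\delta(s).$$
Eliminating the common offset turns the subproblem of [8] into
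$$
\begin{aligned}
\min_{y,B,\Gamma}\quad&\operatorname{tr}\Gamma\\
\text{s.t.}\quad&0\le R(s)\le(s-y)^\top\Gamma(s-y)\quad\text{for every displacement }s,\\
&\|y\|\le\Delta_k,\qquad 0\preceq\Gamma\preceq B,\qquad B\succeq\beta_{\min}I .
\end{aligned}\tag{1}
$$

The *scalar* problem has $A=\alpha I$ and $B=\beta I$. The *diagonal* problem has $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$ and diagonal $\Gamma$. It is the version tested under the name QULES in [8]. QULES-R solves the diagonal problem in an orthogonal frame, which we initialize at $I$. Its frame update is recalled in Appendix A.

The parameters are $\Delta_0,\beta_{\min}>0$, $\eta\in(0,1]$, $\theta_1,\theta_2,\kappa_\Delta\in(0,1)$, $\gamma>1$, $\sigma_s\in(0,1/2)$, a pruning factor, a minimum sample size $m_0$ and a capacity $m\ge m_0$. Iteration $k$ begins with a best sample $\hat x_k$ and has four steps.

1. **Repair.** Let $Z$ have columns $\Delta_k(x-\hat x_k)/(\Delta_k^2+\|x-\hat x_k\|^2)$ for $x\in X_k$. While the least eigenvalue of $ZZ^\top$ is below $\sigma_s^2$, add $\hat x_k+\Delta_ku$, where $u$ is a corresponding unit eigenvector. Then choose $x_k$, preferring $\hat x_k$ on ties.
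2. **Trial.** Obtain $(y_k,B_k,\Gamma_k)$ from (1) and add $x_k+y_k$ to the samples. The trial succeeds if $f(x_k+y_k)\le f(x_k)-\frac\eta2y_k^\top B_ky_k$.
3. **Radius.** Multiply the radius by $\gamma$ after a success with $\|y_k\|\ge\kappa_\Delta\Delta_k$, by $\theta_1$ after any other success, and by $\theta_2$ after a failure.
4. **Removal.** After a failure, remove the old sample farthest from $x_k$ if there are more than $m_0$ samples. Then remove farthest samples until at most $m$ remain. Successes use a pruning rule that our examples never invoke.

We call a run *exact* if step 2 always returns a global minimizer. All statements concern exact arithmetic, without the internal rescaling and stopping tests of the software.

## 4 Theoretical analysis

The guarantees in [8] rest on the following condition.

**Assumption 1.** There is $\beta_{\max}<\infty$ such that $\|B_k\|\le\beta_{\max}$ whenever $\Delta_{k+1}<\Delta_k$.

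Under this assumption, [8, Theorems 2 and 3, Corollary 1] give two conclusions. If $f$ is $C^1$ with a compact initial lower level set, then $\nabla f(x_k)\to0$. If $\nabla f$ is $L$-Lipschitz and $f\ge f_{\min}$, then $\|\nabla f(x_k)\|\le\varepsilon$ is reached within
$$
C(n+1)\bigl(f(x_0)-f_{\min}+\Delta_0^2\bigr)\max\left\{\frac1{\Delta_0^2},\frac{\bar m(\beta_{\max}+L)^2}{\sigma_s^2\varepsilon^2}\right\}\tag{2}
$$
evaluations after initialization. Here $\bar m$ bounds the size of the repaired sample set, and $C$ depends only on $\eta,\beta_{\min},\kappa_\Delta,\gamma,\theta_1,\theta_2$. Apart from Assumption 1, the proofs use only the feasibility of the envelopes.

Replacing $f$ by $f(\Delta_0\,\cdot)/(\beta_{\min}\Delta_0^2)$ maps runs to runs. In Sects. 4.1–4.3 we therefore take $\Delta_0=\beta_{\min}=1$, and we write $\theta=\theta_2$.

### 4.1 Nonconvergence for arbitrary parameters

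In the first example, the trial points accumulate at the incumbent much faster than the radius shrinks. They soon fill the sample set, after which each repair point survives for only one iteration.

Fix $n\ge2$ and $m\ge2n+1$. Choose compactly supported $C^\infty$ functions $\chi,\zeta:\mathbb R\to[0,1]$ with
$$\chi(0)=1,\qquad \chi(t)=0\ \text{ for }|t|\ge\theta^m,$$
$$\zeta(t)=t^2\ \text{ for }|t|\le\theta,\qquad \zeta(1)=\theta^2/4,\qquad \zeta(-1)=\theta^2/2 .$$
For $0<\lambda<\theta/2$, define
$$f_\lambda(x):=\|x\|^2+\lambda x_1\chi(x_1)-\lambda x_n^2\zeta(x_n).$$
This function has a Lipschitz gradient and is strongly convex for small $\lambda$. On the last axis, $f_\lambda(te_n)=t^2q(t)$ with $q=1-\lambda\zeta$.

The trial points will come from successive parabolic interpolation [9] with one node held at the origin. Set $t_{-2}=-1$ and $t_{-1}=1$. For $k\ge0$, define $b_k$ and $t_k$ by
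$$\ell_k(v)=b_k(1-2t_kv),\qquad \ell_k(1/t_i)=q(t_i)\quad\text{for }i=k-2,\,k-1 .$$

**Lemma 1.** *These sequences are well defined. For $k\ge0$, they satisfy $\frac12<b_k<1$, $t_kt_{k-1}<0$ and $|t_k|\le\lambda|t_{k-1}|$.*

*Proof.* Suppose that $t_{k-1}t_{k-2}<0$ and $q(t_{k-2})<q(t_{k-1})$, as is true for $k=0$. Zero lies between the two nodes of the affine interpolant $\ell_k$, so
$$1-\lambda\le q(t_{k-2})<b_k<q(t_{k-1})\le1 .$$
Hence $-2t_k/t_{k-1}=q(t_{k-1})/b_k-1$ lies in $(0,2\lambda)$. Since $\lambda<\theta/2$, we obtain $\zeta(t_k)<\zeta(t_{k-1})$, which continues the induction. ∎

We say that a sample set has *type $k$* if it consists of the origin, all the *inner* samples $t_ie_n$ with $\max\{0,k-m+1\}\le i<k$, and some *outer* samples $\pm\theta^ie_j$ with $0\le i\le k$, subject to three conditions.

- **(a)** It contains both $\pm e_n$ if $k\le1$, and some outer sample on the last axis if $k\ge2$.
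- **(b)** If $k\ge1$, it does not contain $\operatorname{sign}(t_k)\theta^ke_n$.
- **(c)** If $k>m$, its only outer sample on the first axis is $\theta^ke_1$.

By Lemma 1, the inner samples and $t_k$ itself satisfy
$$|t_i|\le\lambda\theta^i\le\lambda\theta^{-m}\theta^k.\tag{3}$$
In the rest of this subsection, all smallness conditions on $\lambda$ and all implied constants are independent of $k$.

**Lemma 2.** *Let $\lambda$ be sufficiently small. For a sample set of type $k$ and radius $\Delta=\theta^k$, the diagonal problem (1) has a global minimizer with*
$$y=t_ke_n,\qquad B=\operatorname{diag}\bigl(2+2\lambda\chi(\Delta)/\Delta,\ 2,\dots,2,\ 2b_k\bigr).$$
*Every global minimizer has $y_n=t_k$.*

*Proof.* The origin is the unique best sample. With the stated $y$ and $B$, the residual vanishes at all samples on the first $n-1$ axes. On the first axis, this follows from the support of $\chi$ if $k\le m$ and from (c) if $k>m$. On the last axis,
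$$R(te_n)=2t^2\bigl(\ell_k(1/t)-q(t)\bigr),$$
which vanishes at $t_{k-1}$ and $t_{k-2}$.

For $k=0$, the choice $\Gamma=0$ is therefore feasible. Any solution with zero gap has zero residual at $\pm e_n$, which forces $y_n=t_0$. From now on let $k\ge1$.

*Feasibility.* Let $J$ be the interval with endpoints $t_{k-1}$ and $t_{k-2}$. Let $S$ be the set of sample coordinates on the last axis other than $0$, $t_{k-1}$ and $t_{k-2}$. By (a), $S$ contains an outer coordinate. All of $S$ lies outside $J$. For $k=1$ this holds because $J=[t_0,1]$ and $S\subseteq\{-1,-\theta\}$ by (b). For $k\ge2$ it follows from Lemma 1 and (3).

For $t\in S$, the number $1/t$ thus lies between the nodes of $\ell_k$, so $q(t_{k-2})\le\ell_k(1/t)\le1$. As $|t_k|\le|t|/2$,
$$
\frac\lambda2\bigl(\zeta(t)-\zeta(t_{k-2})\bigr)\le\frac{R(te_n)}{(t-t_k)^2}\le8\lambda\zeta(t),\tag{4}
$$
provided that the difference on the left is nonnegative. For inner $t\in S$, that difference is positive, and $\zeta(t)=\mathcal O(\lambda^2\Delta^2)$. For outer $t\in S$, the difference is at least $\theta^2\Delta^2/8$. This is immediate for $k=1$. For $k\ge2$ it follows from $\zeta(t)\ge\theta^2\Delta^2/4$ and (3).

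All residuals are therefore nonnegative, and for small $\lambda$ the largest quotient in (4) occurs at an outer coordinate $t_*$. Call this quotient $g_*$. Since $g_*\le8\lambda\le2b_k$, the choice $\Gamma=g_*e_ne_n^\top$ is feasible.

*Three inequalities.* For every $z\in J$,
$$|t_*-t_k|\ge\Delta,\qquad t_*(t_*-z)\ge t_*^2/2,\qquad |z|\le|t_*|/\theta.\tag{5}$$
The first follows from (b) if $|t_*|=\Delta$. Otherwise it follows from $|t_*|\ge\Delta/\theta$ and $|t_k|\le\lambda\Delta$. The other two follow from (3) if $k\ge2$, and from $t_*\in\{-1,-\theta\}$ and $J\subseteq[-\lambda,1]$ if $k=1$.

*Optimality.* Let $(\tilde y,\tilde B,\tilde\Gamma)$ be feasible, with residual $\tilde R$ and $\operatorname{tr}\tilde\Gamma\le g_*$. Put $d=\tilde\beta_n-\beta_n$. Then
$$\tilde R(te_n)-R(te_n)=t\bigl(dt-2(\tilde\beta_n\tilde y_n-\beta_nt_k)\bigr).$$
This is nonnegative at both endpoints of $J$, which have opposite signs. Hence $d\ge0$, and the right side equals $d\,t(t-z)$ for some $z\in J$. Comparing coefficients gives $\tilde\beta_n(\tilde y_n-t_k)=d(z/2-t_k)$. Since $\tilde\beta_n\ge1$, we get $|\tilde y_n-t_k|\le d|t_*|/\theta$.

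The constraint at $t_*e_n$ and (5) now give
$$
\begin{aligned}
g_*(t_*-t_k)^2+\frac d2t_*^2&\le\tilde R(t_*e_n)\le\operatorname{tr}\tilde\Gamma\cdot\max\{(t_*-\tilde y_n)^2,\Delta^2\}\\
&\le\operatorname{tr}\tilde\Gamma\cdot\Bigl((t_*-t_k)^2+\frac{4d}\theta t_*^2\Bigr).
\end{aligned}
$$
The last step uses $|2t_*-\tilde y_n-t_k|\le4|t_*|$. For $\lambda<\theta/64$ we have $4g_*/\theta<1/2$, so $d=0$. It follows that $\tilde y_n=t_k$ and $\operatorname{tr}\tilde\Gamma=g_*$. ∎

It remains to check that the algorithm produces sample sets of these types.

**Theorem 1.** *Let $n\ge2$ and $m\ge2n+1$, and let the other parameters be arbitrary. For all sufficiently small $\lambda>0$, diagonal QULES and QULES-R have an exact run on $f_\lambda$, from the stencil centered at the origin, in which each step is the unique shortest optimal step and*
$$x_k=0,\quad \nabla f_\lambda(x_k)=\lambda e_1\quad\text{for all }k,\qquad \Delta_k\|B_k\|\to2\lambda .$$

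*Proof.* While the samples lie on the axes and the incumbent is the origin, $ZZ^\top$ is diagonal. We may therefore repair along $e_j$ for $j<n$ and along $-\operatorname{sign}(t_k)e_n$ on the last axis. Iteration 0 needs no repair, because $ZZ^\top=I/2$. It removes at most one sample, which we take to be $-e_1$.

Suppose that the first $k$ iterations failed with steps $t_ie_n$ and retained exactly the inner samples listed for type $k$. Then $\Delta_k=\theta^k$, and we claim that the repaired set has type $k$.

Condition (a) is clear for $k\le1$. For $k\ge2$, the inner samples contribute only $\mathcal O(\lambda^2)<\sigma_s^2$ to the last diagonal entry of $ZZ^\top$, by (3). The repaired set must therefore contain an outer sample on that axis. Condition (b) follows from our choice of sign. For $k>m$, the origin and the $m-1$ inner samples fill the capacity before repair. Repair then adds one point on each axis, which gives (c).

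By Lemma 2, the unique shortest optimal step is $t_ke_n$, and it fails because $f_\lambda(t_ke_n)>0$. This trial point and the inner samples are closer to the origin than every outer sample, and later trial points are closer than earlier ones. The first removal in step 4, if there is one, thus takes an outer sample. The capacity rule keeps the latest $m-1$ trial points, or all of them if there are fewer. This completes the induction.

The formula for $B$ in Lemma 2 gives the limit. Appendix A shows that QULES-R follows the same run. ∎

It is noted in [8] that Assumption 1 can be weakened, for stationarity, to $\Delta_k\|B_k\|\to0$ along radius reductions. Theorem 1 shows that the limit zero cannot be replaced by any positive bound on the limit superior.

### 4.2 Nonconvergence of every exact run

Theorem 1 uses choices that the algorithm leaves open. We next show that no rule for making them, deterministic or random, rescues the convergence theorem.

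Let $n=2$, $\theta\le1/2$ and $m_0\ge5$. Put
$$h=1-2\theta,\qquad k_1=m_0-2,\qquad a=\theta^{k_1}\le1/8 .$$
Let $P$ be a convex $C^\infty$ function equal to $\max\{t,0\}$ for $|t|\ge a/4$. Define $f(\xi,t)=F(\xi)+\phi(t)$, where
$$
\begin{aligned}
F(\xi)&=\xi+\tfrac h2\xi^2+4P(-\xi-a/2)+2P(\xi-a),\\
\phi(t)&=\tfrac h2t^2+P\bigl(-\tfrac{5-3h}2t-1+h\bigr)+P(t-2).
\end{aligned}\tag{6}
$$
This function is convex and $C^\infty$, with a Lipschitz gradient and compact lower level sets. It is strongly convex if $\theta<1/2$. Direct substitution gives
$$F(1)=F(-1)>2,\qquad F(\pm a)\ge a,\qquad \phi(-1)=3/2,\qquad \phi(-2)=4,$$
and
$$f(\xi,t)=\xi+\tfrac h2(\xi^2+t^2)\quad\text{on }[-a/4,a/4]\times[0,1].\tag{7}$$
The terms containing $P$ make the level sets compact and lead the run from the stencil into this rectangle. A convex perturbation is used in a similar way, for a different method, in [10].

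The next lemma describes sample sets for which minimizing the gap spends the whole radius on the second coordinate.

**Lemma 3.** *Suppose that the incumbent is $(\xi,0)$, the radius is $\Delta\le1$, and the displacements $(s,t)$ satisfy the following conditions.*

1. *For some $\beta^\circ\ge1$, all of them satisfy $F(\xi+s)-F(\xi)=\beta^\circ s^2/2$.*
2. *If $t>0$, then $\Delta/\theta\le t\le1$ and $(s,0)$ is also a displacement. If moreover $t$ is maximal, then $|s|+2\Delta\le t$.*
3. *Those with $t<0$ belong to $\{(0,-1),(\pm1,-1),(0,-2)\}$ and, if there are any, include $(0,-1)$.*
4. *At least one has $t>0$ or $t=-2$.*

*Then the diagonal problem (1) has a global minimizer, and every global minimizer has $y=\Delta e_2$.*

*Proof.* Let $b=3/(1+2\Delta)$ if $(0,-1)$ is a displacement, and let $b=1$ otherwise. Consider any feasible solution. In the first case, $R(0,-1)\ge0$ gives $\beta_2(1+2y_2)\ge3$ and in particular $y_2>-1/2$. In both cases $\beta_2\ge b\ge1$.

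If there is a displacement with $t>0$, take one with maximal $t$. Since $R(s,0)\ge0$ and $t\ge2\Delta$,
$$R(s,t)=R(s,0)+\beta_2(t^2-2ty_2)-ht^2\ge b(t^2-2ty_2)-ht^2.$$
Condition 2 gives $|s-y_1|\le t-y_2$, so
$$\operatorname{tr}\Gamma\ge\psi_t(y_2),\qquad \psi_t(v):=b-\frac{bv^2+ht^2}{(t-v)^2}.\tag{8}$$

If $(0,-2)$ is a displacement, then $R(0,-2)=4\beta_2(1+y_2)-8$ and $|y_1|\le2+y_2$. Therefore
$$\operatorname{tr}\Gamma\ge\psi_-(y_2),\qquad \psi_-(v):=\frac{4(1-v)}{(1+2v)(2+v)^2}.\tag{9}$$

The function $\psi_t$ on $[-\Delta,\Delta]$ and the function $\psi_-$ on $(-1/2,\Delta]$ both have their unique minimum at $\Delta$. Let $g_*$ be the largest value at $\Delta$ among the bounds (8) and (9) that apply. Then $\operatorname{tr}\Gamma\ge g_*$, and the inequality is strict unless $y_2=\Delta$, that is, unless $y=\Delta e_2$.

To attain the bound, take $y=\Delta e_2$, $B=\operatorname{diag}(\beta^\circ,b)$ and $\Gamma=\operatorname{diag}(0,g_*)$. By condition 1,
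$$R(s,t)=b(t^2-2t\Delta)-2\phi(t).$$
This vanishes at $t=-1$ and equals $\psi_-(\Delta)(2+\Delta)^2\ge0$ at $t=-2$. For $t>0$, it equals $\psi_t(\Delta)(t-\Delta)^2$ and is at least $t^2(1-2\theta-h)=0$. As $\psi_t(\Delta)$ increases with $t$, all sample constraints hold. Finally, $0\le R(s,t)\le b(t-\Delta)^2$ gives $0\le g_*\le b$. ∎

**Theorem 2.** *Let $n=2$, $\theta_2\le1/2$, $5\le m_0\le m$ and $\sigma_s\le\frac45\theta_2^{m-1}$. If $\theta_2=1/2$, suppose also that the incumbent is kept on ties after a failure. Then every exact run of diagonal QULES or QULES-R on (6), from the stencil centered at $(0,-1)$, converges and satisfies $\|\nabla f(x_k)\|\ge3/4$ for all $k$.*

*Proof.* The first incumbent is the origin. We prove two statements by induction on $k$.

- **(A)** Repair occurs exactly when all samples lie on one vertical line. It then adds a single point $\hat x_k\pm\Delta_ke_1$.
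- **(B)** The step is $\Delta_ke_2$, the trial fails, and $\hat x_{k+1}=x_k$.

Assume both before iteration $k$. Then $\Delta_k=\theta^k$, the incumbents lie on the horizontal axis, and there are always at least five samples.

*Order of removal.* Give label 0 to the four initial samples other than the origin, and label $i$ to the trial point of iteration $i$. If iteration $i$ has a repair, also give label $i$ to whichever of $\hat x_i$ and the added point does not become $x_i$. Call that point the *side sample*.

The incumbent moves only during a repair. After a move, no further repair occurs until all samples on the former vertical line are gone. A labeled sample therefore sees at most one move, and that move is perpendicular to its displacement and shorter. Apart from $(0,-2)$, a sample with label $i$ thus stays at a distance in $[\Delta_i,\sqrt2\Delta_i]$ from the incumbent. These intervals are disjoint. Hence samples leave in order of their labels, beginning with $(0,-2)$ and the two points $(\pm1,-1)$.

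*Times of repair.* Those three removals occur in iterations $m_0-5$, $m_0-4$ and $m_0-3$. The first repair thus occurs in iteration $k_1$, at radius $a$. It does not move the incumbent, because $F(\pm a)>0$.

A later repair requires the first side sample, and hence all smaller labels, to be gone. The set then consists of the incumbent and at least four trial points with labels at least $k_1$. Such a repair has index at least $k_1+4$. The incumbents and later repair points therefore have first coordinates of modulus at most
$$\sum_{i\ge k_1+4}\theta^i\le a/8 .$$
On this interval, $F'\ge3/4$.

*Proof of (A).* For $k=0$, the points $(\pm1,-1)$ give $ZZ^\top\succeq\frac29I$, so there is no repair. For $k\ge1$, the previous trial point gives a vertical column of $Z$ of length $\theta/(1+\theta^2)\ge\frac45\theta$.

If $1\le k<k_1$, then $k\le m-3$ and $Z$ also has a column $(\pm1,-1)\theta^k/(2+\theta^{2k})$. These two columns have a determinant of modulus at least $\frac{16}{45}\theta^{m-2}$, and each has length at most $1/2$. Their least singular value is at least $\frac{16\sqrt2}{45}\theta^{m-2}\ge\sigma_s$.

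If $k\ge k_1$ and the samples are not on one vertical line, then the latest side sample is present. Let $i$ be its label. The trial points with labels $i+1,\dots,k-1$ are present too, so $k-i\le m-1$. The side sample gives a horizontal column of length at least $\frac45\theta^{k-i}\ge\sigma_s$, and again there is no repair.

If all samples are on one vertical line, then $e_1$ spans the kernel of $ZZ^\top$. One repair along $\pm e_1$ is necessary and sufficient.

*Proof of (B).* We check the conditions of Lemma 3. For $k<k_1$, condition 1 holds with $\beta^\circ=2F(1)$. For $k\ge k_1$, let $(c,0)$ be the displacement of the side sample after step 1. Every displacement has first coordinate $0$ or $c$, and $\delta(c,0)\ge\frac34|c|$. Hence condition 1 holds with $\beta^\circ=2\delta(c,0)/c^2\ge1$.

Each retained trial point lies directly above the incumbent or the side sample, at a height $t\in[\Delta_k/\theta,1]$. If the highest one lies above the incumbent, condition 2 follows. Otherwise the incumbent has moved since that point was generated, so $|c|\le t/2$. In that case at least three samples are trial points, so $t\ge4\Delta_k$, and condition 2 follows again. Conditions 3 and 4 follow from the order of removal and the times of repair.

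Lemma 3 gives $y_k=\Delta_ke_2$. The objective changes by $h\Delta_k^2/2\ge0$, which proves (B).

The moves of the incumbent are summable, and $F'\ge3/4$ at every incumbent. Appendix A extends the conclusion to QULES-R. ∎

For $m=5$ and $\theta_2=1/2$, the condition on the geometry threshold is $\sigma_s\le0.05$. When $\theta_2<1/2$, the same construction gives failure on a quadratic with condition number one.

**Corollary 1.** *Let the parameters satisfy the conditions of Theorem 2 with $\theta_2<1/2$. There are an initial sample set and radius from which every exact run of diagonal QULES or QULES-R on $\frac h2\|x+e_1/h\|^2$ converges to a nonstationary point.*

*Proof.* Start from the sample set and radius just before the second repair of a run in Theorem 2. These samples, and all points evaluated in any continuation, lie in the rectangle in (7). There the two objectives differ by a constant. ∎

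### 4.3 Evaluation complexity of scalar envelopes

Scalar envelopes cannot assign a separate curvature to one coordinate. Nevertheless, global optimality does not give them a bound like (2).

**Theorem 3.** *Let $n\ge5$ and $m\ge2$, and let the other parameters be arbitrary. There is a $C^\infty$ function $f$ with a Lipschitz gradient, compact lower level sets and $\|\nabla f(0)\|\ge1$ that has the following property. For every $N$, there is an initial set of $m$ samples for which every exact scalar run that repairs along positive coordinate vectors whenever possible has $x_k=0$ for all $k\le N$.*

*Proof.* Let $\omega(t)=t^2e^{1/t}$ for $t<0$ and $\omega(t)=0$ otherwise. Choose a $C^\infty$ function that equals $\|x\|^2$ for $\|x\|\ge2$ and satisfies
$$f(x)=x_1+\dots+x_{n-4}+x_{n-1}x_n+\omega(x_n)\qquad\text{for }\|x\|\le1 .$$
Take $X_0=\{-ire_n:0\le i<m\}$ with $r>0$ small. Its unique best point is the origin. Implied constants below may depend on $N$ but not on $r$.

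Suppose that iteration $k\le N$ begins with the set $X_0$ and radius $\Delta=\theta^k$. For small $r$, the matrix $ZZ^\top$ is diagonal with all entries below $\sigma_s^2$. Repair adds $\Delta e_1,\dots,\Delta e_n$, and none of these improves on the origin.

Consider $\beta=2/\Delta$ and $y=\frac\Delta2(e_{n-3}+\dots+e_n)$, which has norm $\Delta$. The residual vanishes at every repair point. On $X_0$ it is nonnegative and $\mathcal O(r)$, while $\|s-y\|\ge\Delta$. The optimal gap is therefore $\mathcal O(r)$. It is attained, because the constraints at $\Delta e_n$ and $-re_n$ bound $\beta$ in terms of the gap.

For any global minimizer and $j\ge n-3$, we now have
$$0\le R(\Delta e_j)=\beta\Delta(\Delta-2y_j)=\mathcal O(r).$$
As $\beta\ge1$, these four coordinates equal $\Delta/2+\mathcal O(r)$. The constraint $\|y\|\le\Delta$ forces the others to be $\mathcal O(\sqrt r)$. Hence $f(y)=\Delta^2/4+\mathcal O(\sqrt r)>0$, and the trial fails.

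The points of $X_0$ are closer to the origin than all the new points and fill the capacity. Step 4 thus restores $X_0$, which completes the induction. ∎

The objective, the initial incumbent, the radius and the number of initial samples do not depend on $N$. No finite evaluation bound can therefore be expressed in terms of these data alone.

### 4.4 A cap on the lower curvature

In the envelopes exhibited above, the lower curvature becomes large together with the upper one, so the gap does not register the growth. For scalar envelopes this is the only obstruction. We allow an additional constraint $\alpha\le\bar\alpha$ in (1), where $\bar\alpha\in[0,\infty]$.

**Theorem 4.** *Suppose that $\nabla f$ is $L$-Lipschitz. Let $(y,\alpha,\beta)$ be a global minimizer of the scalar problem with the constraint $\alpha\le\bar\alpha$. If*
$$\beta>\max\{\tfrac32\beta_{\min},\,3L,\,14\alpha\},$$
*then $\|y\|=\Delta_k$ and $f(x_k+y)\le f(x_k)-\frac\beta2\Delta_k^2$. In particular, the radius increases.*

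*Proof.* Write $G=\nabla f(x_k)$, $\Delta=\Delta_k$ and $\tau=3/(2\beta)$, so that $\tau L\le1/2$. For $\nu\in[0,1]$, put
$$y_\nu=(1-\nu)y-\nu\tau G,\qquad \beta_\nu=\frac{\beta}{1+\nu/2}\ge\beta_{\min}.$$
Fix a displacement $s$, and let $\delta=\delta(s)$ and $E_\nu=\|s\|^2-2y_\nu^\top s$. The constraints at $s$ satisfied by the minimizer are
$$2\delta\le\beta E_0,\qquad \alpha(E_0+\|y\|^2)\le2\delta+\beta\|y\|^2.\tag{10}$$
Taylor's inequality gives
$$2\tau\delta\le E_1\le2\tau\delta+\tfrac32\|s\|^2.\tag{11}$$
Both $E_\nu$ and $1/\beta_\nu$ are affine in $\nu$, so $2\delta\le\beta_\nu E_\nu$ for all $\nu\in[0,1]$. Thus each pair $(y_\nu,\beta_\nu)$ defines an upper envelope.

If $\tau\|G\|\le\Delta$, then $(-\tau G,0,2\beta/3)$ is feasible with gap $2\beta/3<\beta-\alpha$. This is impossible, so $\tau\|G\|>\Delta$.

Suppose next that $\|y_\nu\|=\Delta$ for some $\nu\in(0,1)$. Let $D=\|s-y\|^2=E_0+\|y\|^2$. Since $E_0\ge0$, we have $\|y\|^2\le D$ and hence $\|s\|^2\le4D$. By (10) and (11),
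$$E_\nu-E_0\le\nu\bigl(\tfrac12E_0+6D\bigr)\le\tfrac{13}2\nu D.$$
Define
$$\alpha_\nu=\frac{\alpha}{(1+\nu/2)(1+13\nu/2)}\le\min\{\bar\alpha,\beta_\nu\}.$$
Then
$$\alpha_\nu(E_\nu+\|y\|^2)\le\frac{\alpha D}{1+\nu/2}\le2\delta+\beta_\nu\|y\|^2.$$
As $\alpha_\nu\le\beta_\nu$, the outer inequality persists when $\|y\|^2$ is increased to $\|y_\nu\|^2$. Hence $(y_\nu,\alpha_\nu,\beta_\nu)$ is feasible. Its gap satisfies
$$\beta_\nu-\alpha_\nu\le\frac{\beta-\alpha+13\nu\alpha/2}{1+\nu/2}<\beta-\alpha,$$
because $13\alpha<\beta-\alpha$. This again contradicts optimality.

By continuity, $\|y_\nu\|>\Delta$ for all $\nu\in(0,1]$. Thus $\|y\|=\Delta$, and the derivative of $\|y_\nu\|^2$ at zero is nonnegative. The latter says that $G^\top y\le-\frac23\beta\Delta^2$. Therefore
$$f(x_k+y)-f(x_k)\le-\tfrac23\beta\Delta^2+\tfrac L2\Delta^2\le-\tfrac12\beta\Delta^2 .\qquad∎$$

A finite cap preserves feasibility, since $y=0$, $\alpha=0$ and a large $\beta$ satisfy all constraints. It also makes the sublevel sets of the gap compact, so a minimizer exists.

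**Corollary 2.** *Suppose that $\nabla f$ is $L$-Lipschitz, and fix finite $\bar\alpha,\bar\beta\ge0$. Let each iteration use either feasible diagonal or rotated envelopes with $\|B_k\|\le\bar\beta$, or a global minimizer of the capped scalar problem. Then Assumption 1 holds with*
$$\beta_{\max}=\max\{\bar\beta,\ \tfrac32\beta_{\min},\ 3L,\ 14\bar\alpha\}.$$
*Consequently, (2) holds if $f$ is bounded below, and $\nabla f(x_k)\to0$ if the initial lower level set is compact.*

*Proof.* By Theorem 4, every iteration with $\|B_k\|>\beta_{\max}$ increases the radius. The results of [8] stated at the start of this section then apply. ∎

This modification needs no knowledge of $L$ and still evaluates one trial point per iteration. For $\bar\alpha=0$, the capped problem is a second-order cone program. It maximizes $v=1/\beta$ subject to $v\le1/\beta_{\min}$, $\|y\|\le\Delta_k$ and $2v\delta(s)+2y^\top s\le\|s\|^2$ for all displacements $s$.

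## 5 Conclusions

Global minimization of the curvature gap cannot replace Assumption 1 in the theorems of [8]. With $n\ge2$ and capacity at least $2n+1$, diagonal QULES and QULES-R have failing exact runs on smooth strongly convex functions for all admissible parameters. In the planar setting of Theorem 2, every exact run fails. For Lipschitz gradients, a cap on the lower curvature in the scalar subproblem turns the assumption into a consequence of global optimality.

The examples rely on exact alignment with the coordinate axes, and we do not claim that they persist under perturbation or rounding. Theorem 3 excludes a uniform evaluation bound for uncapped scalar envelopes, but leaves open whether their exact runs always approach stationarity when at least $n+3$ samples are retained.

## Appendix A Frame updates

We recall the update of [8, Appendix A]. Let $D$ have the displacements $d_\ell$ as columns, including that of the trial point, and let $\delta$ collect the corresponding differences in function value. For $w\in\ker D$, put $M(w)=\sum_\ell w_\ell d_\ell d_\ell^\top$.

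For each pair of frame vectors $q_i,q_j$, the update finds the least-norm $w\in\ker D$ that minimizes $\|M(w)-T\|_F$, where $T=q_iq_j^\top+q_jq_i^\top$. It sets $u=2w^\top\delta$ and rotates the pair through $\frac12\operatorname{atan2}(u,v)$. Here $v$ is a second estimate whose value we do not need, and $\operatorname{atan2}(0,0)=0$ as usual.

If $u=0$, the angle is a multiple of $\pi/2$. A frame that is a signed permutation matrix then remains one, and such a frame leaves the diagonal problem unchanged. It therefore suffices to prove $u=0$ whenever $T$ has zero diagonal.

In Theorem 1, every displacement lies on an axis, so every $M(w)$ is diagonal. In Theorem 2 before the second repair, all displacements with nonzero first coordinate share their second coordinate. The entry $M(w)_{12}$ is then a multiple of $(Dw)_1=0$, so $M(w)$ is again diagonal. In both cases $T$ is orthogonal to the range of $M$, which gives $w=0$ and $u=0$.

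From the second repair onward, the samples in Theorem 2 lie on at most two vertical lines in the rectangle in (7). On these samples, $f$ agrees with a quadratic whose Hessian is $\operatorname{diag}(0,h)$, so $u=hM(w)_{22}$. Among at least five samples, three lie on one vertical line. Their second divided difference shows that $e_2e_2^\top$ belongs to the range of $M$. The least-squares residual is orthogonal to this range, so $M(w)_{22}=T_{22}=0$, and hence $u=0$.
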